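# Identifiability and Global Estimating Functions for Blind Separation of Variance-Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear mixtures of sources $s_i(t)=v_i(t)z_i(t)$, where the normalized signals $z_i$ are independent and the activity levels $v_i$ may have any dependence across components and time. Only sufficient conditions for the identifiability of this model have been available. We determine all demixing matrices compatible with the distribution of the data, assuming only that each asymmetric source has some nonzero odd moment. Asymmetric sources are always recovered. The ambiguities among symmetric sources are classified by spheres and Coxeter root systems. This yields necessary and sufficient identifiability conditions for instantaneous and convolutive mixtures. Under moment conditions, instantaneous separation is possible for all activity levels exactly when at most one normalized signal is symmetric. We also show that the usual estimating functions of ICA can all share a spurious solution in an identifiable model. We then construct estimating functions, based on pairs of time points, whose common zeros are exactly the valid demixing matrices. For ergodic levels and finite third moments, they give a globally $\sqrt T$-consistent estimator whenever the model is identifiable.

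**Keywords:** blind source separation, variance dependencies, identifiability, estimating functions, reflection groups

## 1. Introduction

In blind source separation (BSS) one observes

$$x(t)=As(t)$$

and seeks the invertible $n\times n$ matrix $A$ without knowing the sources $s(t)$. Independent component analysis (ICA) rests on a complete answer to the question of when this is possible. Independent sources are determined, up to order and scale, exactly when at most one is Gaussian (Comon, 1994).

Real sources often become active together. Hyvärinen and Hurri (2004) modelled this by multiplying independent signals by activity levels with unrestricted dependencies. They proved separability when a lagged covariance matrix of the squared sources has full rank. Kawanabe and Müller (2005), building on Amari and Cardoso (1997), showed that many estimating functions of ICA remain unbiased in this model. They pointed out that identifiability was unproved and that their consistency results were local, since estimating equations can have spurious solutions. They also conjectured that separation is governed by the fine structure of the signals rather than by their amplitudes.

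The model has since become important in econometrics, where shocks share volatility (Montiel Olea et al., 2022). Lewis (2021) identifies $A$ from autocovariances of squares. Mesters and Zwiernik (2024) do so when at most one third moment vanishes, or when certain partial traces of an even-order tensor are distinct. Ribot et al. (2025) prove generic identifiability in the larger class of pairwise mean independent sources and study criteria for a single cumulant tensor. Velasco (2020) treats convolutive mixtures under conditions on third and fourth cumulants, and Xu et al. (2026) give sufficient conditions for dependent sources observed in many domains. None of these results describes the set of solutions of the variance-dependent model, or decides when it is a single point.

In this paper we determine that set (Theorems 1 and 4) and derive exact identifiability criteria (Theorems 4 and 6). Corollary 5 gives a precise form of the fine structure conjecture, in which symmetry plays the part that Gaussianity plays in ICA. We then pass from local to global consistency (Theorems 8 and 9). One mild condition, (M) below, is placed on the true sources. Competing representations are not required to satisfy it.

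Several tools are borrowed. Step 1 in the proof of Theorem 1 iterates the known uniqueness of orthogonally diagonalizable tensors (see Mesters and Zwiernik, 2024, who also use invariance under sign changes). The geometry in Proposition 3 is essentially known from Eaton and Perlman (1977) and Skorik and Zaidenberg (1995). Using infinitely many instruments to secure global identification goes back to Bierens (1982) and Domínguez and Lobato (2004).

Section 2 specifies the model. Section 3 contains the structure theorem, and Section 4 applies it to identifiability. Estimating functions are treated in Section 5 and examples in Section 6. Two technical proofs are in the appendices.

## 2. The Variance-Dependent Model and Its Solutions

Time ranges over a finite or countable set. The sources are

$$s_i(t)=v_i(t)z_i(t),\qquad i=1,\dots,n,\tag{1}$$

subject to the following assumptions.

(i) The process $v$ is nonnegative and independent of the process $z$, and $0<\mathrm E\,v_i(t)^2<\infty$.

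(ii) All $z_i(t)$ are independent, and the law of $z_i(t)$ does not depend on $t$.

(iii) $\mathrm E\,z_i(t)=0$ and $\mathrm E\,z_i(t)^2=1$.

We assume neither densities nor, until Section 4.2, stationarity. An invertible matrix $B$ is a *solution* if the process $Bx$ has the law of some process satisfying (1) and (i)–(iii). The model is *identifiable* if every solution equals $A^{-1}$ up to order and scale of the rows.

The *order* of a random variable $y$ is the least odd $k$ with $\mathrm E|y|^k<\infty$ and $\mathrm E\,y^k\neq0$. It is infinite if there is no such $k$. Except in Proposition 2, the true sources are assumed to satisfy:

**(M)** For each $i$, either $z_i$ is symmetric or every $s_i(t)$ has finite order.

Symmetric sources therefore need only a finite variance, and skewed sources only a third moment. The condition also holds for every $z_i$ that is determined by its moments, provided the levels have moments of all orders.

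## 3. General Properties of Variance-Dependent Representations

In this section $\alpha$ ranges over a countable set $\mathcal I$. Later we take $\alpha=(i,t)$.

### 3.1 Characterization of All Representations

Call a family $(y_\alpha)$ *variance-dependent* if it has the law of $(v_\alpha z_\alpha)$, where the levels are as in (i) and the $z_\alpha$ are independent and satisfy (iii).

Write $u^{\langle p\rangle}=\operatorname{sgn}(u)|u|^p$, and let $y_{-\alpha}$ denote all members other than $y_\alpha$. Call a family of centered variables *balanced* if, for every $\alpha$ and every rational $p\ge1$ with $\mathrm E|y_\alpha|^p<\infty$,

$$\mathrm E\,y_\alpha^{\langle p\rangle}=0\quad\Longrightarrow\quad \mathrm E[\,y_\alpha^{\langle p\rangle}\mid y_{-\alpha}]=0.\tag{2}$$

Variance-dependent families are balanced, because $\mathrm E[y_\alpha^{\langle p\rangle}\mid v,z_{-\alpha}]=v_\alpha^p\,\mathrm E z_\alpha^{\langle p\rangle}$ and $\mathrm E v_\alpha^p>0$. Balanced families with finite variances are uncorrelated, by the case $p=1$.

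Fix a family $s_\alpha=v_\alpha z_\alpha$ with unit variances. As in (M), let $\mathcal I=\mathcal I_s\cup\mathcal I_a$, where $z_\alpha$ is symmetric on $\mathcal I_s$ and $s_\alpha$ has finite order on $\mathcal I_a$. Let $H=\ell^2(\mathcal I)$, with standard basis $(e_\alpha)$, and let $H_s=\ell^2(\mathcal I_s)$. For $h\in H$ and a unit vector $a$, put

$$S(h)=\sum_\alpha h_\alpha s_\alpha,\qquad \phi(h)=\mathrm E\,e^{\mathrm iS(h)},\qquad R_ah=h-2\langle h,a\rangle a.$$

The map $S$ is an isometry into $L^2$, so $\phi$ is continuous. A *root* is a unit vector $a\in H_s$ with $\phi\circ R_a=\phi$. The set $\Phi$ of roots contains $\pm e_\alpha$ for $\alpha\in\mathcal I_s$. All other roots are called *mixing roots*.

**Theorem 1** *Let $(f_\beta)$ be an orthonormal basis of $H$, and let $y_\beta=S(f_\beta)$. The following are equivalent.*

*(a) The family $(y_\beta)$ is variance-dependent.*

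*(b) The family $(y_\beta)$ is balanced.*

*(c) Up to signs, $(f_\beta)$ consists of all $e_\alpha$ with $\alpha\in\mathcal I_a$ and an orthonormal basis of $H_s$ made of roots.*

**Proof** We have seen that (a) implies (b). Steps 1 and 2 derive (c) from (b).

*Step 1.* Define the order of $h$ to be that of $S(h)$. We show by induction on odd $k\ge3$ that the two bases contain the same vectors of order $k$, up to sign. Let $H'$ be the orthogonal complement of their common vectors of order below $k$, and consider the linear space

$$\mathcal L=\{h\in H':\ \mathrm E|S(h)|^k<\infty\}.$$

For $h\in\mathcal L$ and a finite index set $\Gamma$, (2) with $p=1$ gives

$$\mathrm E[S(h)\mid y_\beta,\ \beta\in\Gamma]=\sum_{\beta\in\Gamma}\langle h,f_\beta\rangle y_\beta .$$

Jensen's inequality, with $\Gamma$ a singleton, shows that $f_\beta\in\mathcal L$ whenever $\langle h,f_\beta\rangle\ne0$. By martingale convergence, the sums tend to $S(h)$ in $L^k$ as $\Gamma$ exhausts the index set.

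Consider a monomial of degree $k$ in the $y_\beta$ with $f_\beta\in\mathcal L$, and suppose that it involves at least two of them. Some $y_\beta$ has an odd exponent $j<k$. Since $f_\beta\in H'$, we have $\mathrm E y_\beta^j=0$, so the monomial has mean zero by (2).

All of this applies equally to $(e_\alpha)$. With $\mu_\alpha=\mathrm E s_\alpha^k$ and $\mu'_\beta=\mathrm E y_\beta^k$, we obtain for $h_1,\dots,h_k\in\mathcal L$

$$\sum_\alpha\mu_\alpha\prod_{j=1}^k\langle h_j,e_\alpha\rangle=\mathrm E\prod_{j=1}^kS(h_j)=\sum_\beta\mu'_\beta\prod_{j=1}^k\langle h_j,f_\beta\rangle,\tag{3}$$

where the sums run over basis vectors in $\mathcal L$.

Let $e_\alpha$ have order $k$, and choose $\beta$ with $c=\langle e_\alpha,f_\beta\rangle\neq0$. Inserting $(e_\alpha,f_\beta,\dots,f_\beta,h)$ into (3) shows that

$$\mu_\alpha c^{k-2}e_\alpha-\mu'_\beta c f_\beta$$

is orthogonal to every $h\in\mathcal L$. This vector lies in $\mathcal L$, so it is zero, and hence $f_\beta=\pm e_\alpha$. Exchanging the two bases completes the induction.

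*Step 2.* By Step 1, every $e_\alpha$ with $\alpha\in\mathcal I_a$ occurs among the $\pm f_\beta$. The other $f_\beta$ form a basis of $H_s$, and each corresponding $y_\beta$ is symmetric.

Fix such a $\beta$ and a bounded function $w\ge0$ of $y_{-\beta}$, and let $\nu$ be the measure $\mathrm E[w;\,y_\beta\in\cdot\,]$. By (2), $\int u^{\langle p\rangle}d\nu=0$ for rational $p\in(1,2)$. This integral is analytic in $0<\operatorname{Re}p<2$, so it vanishes on the line $\operatorname{Re}p=1$. Uniqueness of Fourier transforms in the variable $\log|u|$ shows that $\nu$ is symmetric. Since $w$ was arbitrary, reversing the sign of $y_\beta$ preserves the joint law. Thus $f_\beta\in\Phi$.

*Step 3.* Assume (c). The law of $(y_\beta)$ is invariant under sign changes of the members with $f_\beta\in\Phi$. We may therefore replace these members by $|y_\beta|\varepsilon_\beta$, with new independent fair signs $\varepsilon_\beta$. Each such $|y_\beta|$ is a function of $v$ and $(z_\alpha)_{\alpha\in\mathcal I_s}$. Take these $|y_\beta|$ and $(v_\alpha)_{\alpha\in\mathcal I_a}$ as levels, and take the $\varepsilon_\beta$ and $(\pm z_\alpha)_{\alpha\in\mathcal I_a}$ as normalized signals. This proves (a). □

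If the competing levels also have all moments, (M) can nearly be removed. The argument bootstraps moments, as is done in characterizations of the normal law (compare Lancaster, 1960).

**Proposition 2** *Drop (M), and suppose that $(s_\alpha)$ and $(y_\beta)$ are both variance-dependent, with levels having moments of all orders. If $e_\alpha$ is not among the $\pm f_\beta$, then all odd moments of $z_\alpha$ exist and vanish.*

**Proof** Choose $\beta$ such that $c=\langle e_\alpha,f_\beta\rangle$ satisfies $0<|c|<1$, and write $s=s_\alpha$ and $y=y_\beta$. Suppose that $s,y\in L^q$. The variable $s(y-cs)$ is the product of the independent factors $z_\alpha$ and $v_\alpha(y-cs)$. By Hölder's inequality it lies in $L^{3q/4}$, and the same holds for $y(s-cy)$. These two quadratic forms have no common zero except the origin, so

$$s^2+y^2\le C\{|s(y-cs)|+|y(s-cy)|\}.$$

Hence $s,y\in L^{3q/2}$. Starting from $q=2$, we obtain all moments. Step 1 did not use (M), and it shows that $s$ has infinite order. □

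### 3.2 Geometry of the Roots

The set $\Phi$ is closed and contains the standard basis of $H_s$. It is also invariant under its own reflections, because $R_{R_ab}=R_aR_bR_a$. We call any set of unit vectors with these three properties *admissible*. Root systems are normalized to unit length throughout.

**Proposition 3** *Let $\Psi$ be $\Phi$, or any admissible set in finite dimension. The coordinates split into blocks $J$ such that each member of $\Psi$ is supported in one block. The part of $\Psi$ in a block is one of the following.*

1. *Spherical: the whole unit sphere of $\ell^2(J)$, with $|J|\ge2$.*
2. *Finite: an irreducible root system of type $\mathsf A_1$, $\mathsf B_k$, $\mathsf D_{2k}$, $\mathsf E_7$, $\mathsf E_8$, $\mathsf F_4$, $\mathsf H_3$, $\mathsf H_4$ or $\mathsf I_2(2m)$.*
3. *Type $\mathsf B_\infty$: the vectors $\pm u_j$ and $(\pm u_j\pm u_l)/\sqrt2$, $j\neq l$, for an infinite orthonormal basis $(u_j)$ of $\ell^2(J)$. Up to sign, the $e_\alpha$ are then singles $u_j$ or come in pairs $(u_j\pm u_l)/\sqrt2$.*

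*In finite dimension, every member of $\Psi$ belongs to an orthonormal basis contained in $\Psi$.*

The proof is in Appendix A.

## 4. Identifiability Results

### 4.1 Instantaneous Mixtures

Scale the sources to unit variance at some time $t_0$. Let $\Phi_0$ be the set of unit vectors $a\in\mathbb R^n$, supported on the symmetric sources, with the following property: for each single time $t$, replacing $s(t)$ by $R_as(t)$ preserves the law of the whole process. This set is admissible on the symmetric coordinates.

| Type | Nonzero coordinates | Their absolute values |
|---|---|---|
| T2 | two | arbitrary |
| T3 | three | $\tau/2,\ 1/2,\ 1/(2\tau)$, where $\tau=(1+\sqrt5)/2$ |
| T4 | four | all $1/2$ |

Table 1: The mixing roots that decide identifiability

**Theorem 4** *A matrix $B$ is a solution if and only if, after scaling, the rows of $BA$ form an orthonormal basis consisting of the $e_i$ of all asymmetric sources and of members of $\Phi_0$. Consequently:*

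*(a) Every solution recovers every asymmetric source.*

*(b) The number of solutions, up to scale, is finite if and only if $\Phi_0$ has no spherical block.*

*(c) The model is identifiable if and only if $\Phi_0$ contains no vector from Table 1.*

**Proof** Let $B$ be a solution, scaled so that the rows $m_j$ of $BA$ have unit length, and let $y=Bx$. Apply Theorem 1 to the standardized $s_i(t)$. The standardized $y_j(t)$ are uncorrelated and span the same space, so they equal $S(f_{j,t})$ for an orthonormal basis $(f_{j,t})$. The support of $f_{j,t}$ is $\operatorname{supp}(m_j)\times\{t\}$. At $t=t_0$ its coordinates are those of $m_j$, so $BA$ is orthogonal.

By Theorem 1(c), the $\pm m_j$ include $e_i$ for every asymmetric $i$. For any other row, the sign of any single $y_j(t)$ can be reversed without changing the law. This reversal is the map $s(t)\mapsto R_{m_j}s(t)$, so $m_j\in\Phi_0$. Conversely, for rows of the stated form, the construction in Step 3 yields a representation satisfying (i)–(iii).

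Statements (a) and (b) follow. By the last sentence of Proposition 3, identifiability fails exactly when $\Phi_0$ contains a mixing root $a$. It remains to find a root from Table 1 in that case.

If the block of $a$ is spherical or two-dimensional, it contains a root of type T2. Otherwise, by fact (F3) in Appendix A, the nonzero $a_i^2$ lie in

$$\left\{\tfrac14,\ \tfrac12,\ \tfrac{3+\sqrt5}{8},\ \tfrac{3-\sqrt5}{8}\right\}.$$

They sum to one, so the two irrational values occur equally often. These two values add up to $3/4$. Thus $a$ has type T2, T3 or T4, or its nonzero squared coordinates are $\frac12,\frac14,\frac14$. In the last case, choose $i$ with $a_i^2=\frac12$. Then $R_ae_i$ has type T2. □

However large $n$ is, nonidentifiability is therefore witnessed by a symmetry involving at most four sources.

The earlier criteria can be compared as follows. Suppose that $a\in\Phi_0$ and $a_ia_j\neq0$. Let $w$ be a bounded function of $\|s(t)\|$ and of the sources at other times. The matrix $\mathrm E[s(t)s(t)^\top w]$, restricted to the symmetric sources, is diagonal and commutes with $R_a$. Hence $\mathrm E[s_i(t)^2w]=\mathrm E[s_j(t)^2w]$. The rank condition of Hyvärinen and Hurri (2004) and the moment trace condition of Mesters and Zwiernik (2024) are two ways of excluding these equalities.

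**Corollary 5** *Let each $z_i$ be determined by its moments. The model is identifiable for every level process with moments of all orders if and only if at most one $z_i$ is symmetric.*

**Proof** Condition (M) holds, and a mixing root requires two symmetric sources. This proves sufficiency.

Now let $z_1$ and $z_2$ be symmetric. Take an independent copy $\tilde z$ of $z$, and put $v_1=|\tilde z_2|$, $v_2=|\tilde z_1|$ and $v_i=1$ for $i>2$. Then all $s_i(t)$ are independent, and $s_1(t)$ and $s_2(t)$ have the same law. Hence $(e_1-e_2)/\sqrt2\in\Phi_0$. □

### 4.2 Convolutive Mixtures

Let $v$ be stationary on $\mathbb Z$, let the sources have unit variances, and consider

$$x(t)=\sum_{k\in\mathbb Z}A_k\,s(t-k),\qquad \sum_k\|A_k\|^2<\infty,\tag{4}$$

where the $n\times n$ transfer function is nonsingular almost everywhere. Causality is not assumed. Identifiability now means that every such representation of the law of $x$ has the same sources up to order, scale and delay. We use $\Phi$ for the index set $\mathcal I=\{1,\dots,n\}\times\mathbb Z$.

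**Theorem 6** *Model (4) is identifiable if and only if no block of $\Phi$ is spherical and no block contains indices of two different sources.*

**Proof** Let $\Theta$ be the time shift on $H$. Since the transfer function is nonsingular, observations and sources span the same closed subspace of $L^2$ in any representation. By Theorem 1 and its Step 3, representations therefore correspond to orthonormal bases $\{\Theta^tf_j: j\le n,\ t\in\mathbb Z\}$ satisfying Theorem 1(c).

Suppose that the stated condition holds. By Proposition 3, each root $f_j$ has finite support within one source. If its first and last nonzero coordinates were $m\ge1$ apart, then $\langle f_j,\Theta^mf_j\rangle$ would be their nonzero product. Hence every $f_j$ is some $\pm e_\alpha$.

Conversely, suppose that a block $J$ meets two sources. We find a mixing root whose support $\Gamma$ contains at most one index of each source.

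- If $J$ is spherical, this is immediate.
- If $J$ is of finite type, any of its mixing roots will do. Indeed, $\Theta$ permutes the blocks, so a block containing both $(i,t)$ and $(i,t+m)$ is $\Theta^m$-invariant and thus infinite.
- If $J$ has type $\mathsf B_\infty$ and contains only singles, take $(e_\alpha+e_\gamma)/\sqrt2$ with $\alpha,\gamma$ from different sources. If it contains a pair $e_\alpha,e_\gamma$, take the same expression. The members of a pair belong to different sources: $\Theta$ preserves pairing, so pairing $(i,t)$ with $(i,t+m)$ would also pair the latter with $(i,t+2m)$.

By Proposition 3, this root extends to an orthonormal basis of $\mathbb R^\Gamma$ made of roots. The shifts of $\Gamma$ are disjoint. The shifts of this basis, together with the untouched sources, give a different representation.

Finally, a spherical block within one source $i$ contains all $(i,t+km)$, $k\in\mathbb Z$, for some $t$ and some $m\ge1$. The coefficients of the all-pass filter $(\zeta^m-\frac12)/(1-\frac12\zeta^m)$ then define a mixing root. Its shifts form an orthonormal basis of $\ell^2(\{i\}\times\mathbb Z)$, which again gives a different representation. □

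## 5. Estimating Functions and Global Consistency

We return to instantaneous mixtures. From now on $v$ is stationary and ergodic on $\mathbb Z$. Since $z$ is i.i.d. and independent of $v$, the process $x$ is ergodic as well.

### 5.1 Estimating Functions Based on One Time Point

The general result of Kawanabe and Müller (2005, Proposition 2) concerns sums of functions of one observation whose off-diagonal entries are unbiased for all independent centered sources. Quasi maximum likelihood and FastICA are examples. No combination of such functions is globally valid.

**Proposition 7** *There are an identifiable model with $n=2$ and $A=I$, and an orthogonal matrix $Q$ that is not a solution, with the following property. If $F$ has mean zero and finite variance under every centered product density with moments of all orders, then $\mathrm EF(Qx(t))=0$.*

**Proof** Let $z$ be Gaussian, and let $v_1^2=1+\delta$ and $v_2^2=1-\delta$. Here $\delta$ is i.i.d. in time and equals $1/2$ with probability $1/3$ and $-1/4$ otherwise. Thus $\mathrm E\delta=0\ne\mathrm E\delta^3$.

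The fourth and sixth moments of $s_1\cos\theta+s_2\sin\theta$ are $3\mathrm E(1+\delta\cos2\theta)^2$ and $15\mathrm E(1+\delta\cos2\theta)^3$. A reflection preserving both must preserve $\cos^32\theta$, so it is a coordinate reflection. By Theorem 4, the model is identifiable.

Let $y=Qs=(s_1+s_2,\ s_1-s_2)^\top/\sqrt2$. Given $\delta$, this is a pair of standard normal variables with correlation $\delta$. By Mehler's formula, the density of $y$ relative to $N(0,I)$ is

$$\sum_{k\ne1}\mathrm E[\delta^k]\,P_k(y_1)P_k(y_2),$$

where the $P_k$ are the orthonormal Hermite polynomials. The series converges in $L^2(N(0,I))$.

For $k\neq1$, both $1+P_k^2+P_k$ and $1+P_k^2$ are positive multiples of densities, relative to $N(0,1)$, of centered laws. Hence $F$ is orthogonal to $P_k(y_1)P_k(y_2)$, and $\mathrm EF(y)=0$. □

### 5.2 A Family without Spurious Solutions

Let $\mathcal B$ be the compact manifold of all $n\times n$ matrices with unit rows, singular ones included. Let $\mathcal S\subset\mathcal B$ be the set of solutions. For $y=Bx$ and a finitely supported rational array $\xi$, put

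$$w_\xi(t)=\exp\Big\{\mathrm i\sum_{j,u}\xi_{ju}\,y_j(t+u)\Big\}.$$

Our estimating functions are

$$y_i(t)\,w_\xi(t),\qquad \xi_{i0}=0,\tag{5}$$

$$\{\operatorname{sgn}y_i(t)-\operatorname{sgn}y_i(t+m)\}\;g\big(|y_i(t)y_i(t+m)|\big)\,w_\xi(t),\qquad \xi_{i0}=\xi_{im}=0.\tag{6}$$

Here $m\ge1$, and $g(u)=u^pe^{-\lambda u}$ with rational $p>1$ and $\lambda>0$. Enumerate this countable family as $F_l(t;B)$, $l\ge1$. Since $g(0)=g'(0)=0$, each $F_l$ is continuously differentiable in $B$. Its derivative grows at most quadratically in the data.

We need one consequence of ergodicity. Let $Y$ consist of finitely many $x(u)$, and let $\tilde x$ be a copy of $x(0)$ independent of $Y$. For continuous $G$ of at most quadratic growth,

$$\frac1N\sum_{m=1}^N\mathrm E\,G(Y,x(m))\longrightarrow \mathrm E\,G(Y,\tilde x).\tag{7}$$

The ergodic theorem gives this for products of bounded functions, which implies weak convergence of the averaged laws. Their marginals are fixed and have second moments, which gives uniform integrability.

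**Theorem 8** *A matrix $B\in\mathcal B$ is a solution if and only if $\mathrm EF_l(0;B)=0$ for all $l$.*

**Proof** Let $B$ be a solution. Represent $y$ as in (1), and condition on its levels. Function (5) has mean zero by (iii). For (6), exchange the two normalized signals of component $i$ at times $t$ and $t+m$. This preserves the conditional law, the product $|y_i(t)y_i(t+m)|$ and $w_\xi(t)$. When the product is nonzero, it exchanges the two signs. Hence (6) also has conditional mean zero.

Conversely, suppose that all means vanish. By (5) and uniqueness of Fourier transforms, each $y_i(t)$ has conditional mean zero given all other coordinates of the process. The components of $y(0)$ are thus uncorrelated, and they have positive variances. Hence $B$ is invertible.

Fix $i$, $\xi$ with $\xi_{i0}=0$, and a rational $p>1$ with $\mathrm E|y_i|^p<\infty$. Omitted time arguments are zero. Function (6) is available for all large $m$. Apply (7), and then let $\lambda\to0$. Dominated convergence gives

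$$\mathrm E[y_i^{\langle p\rangle}w_\xi]\;\mathrm E|y_i|^p-\mathrm E[|y_i|^pw_\xi]\;\mathrm E\,y_i^{\langle p\rangle}=0.\tag{8}$$

If $\mathrm Ey_i^{\langle p\rangle}=0$, then $\mathrm E[y_i^{\langle p\rangle}w_\xi]=0$ for all such $\xi$, which is (2). So $y$ is balanced, and Theorem 1(c) holds. As in the proof of Theorem 4, $B$ is a solution. □

### 5.3 A Globally Consistent Estimator

Choose constants $L_l$ and $K_l$ such that $F_l(t;B)$ involves only times within $L_l$ of $t$, and $|F_l(t;B)|\le K_l(1+\|x(t)\|)$ on $\mathcal B$. They do not depend on the law of the data. Define

$$\bar F_l(B)=\frac1T\sum_{t=L_l+1}^{T-L_l}F_l(t;B),\qquad C_T(B)=\sum_{l\ge1}\frac{2^{-l}\,|\bar F_l(B)|}{K_l\sqrt{4L_l+1}},$$

with empty sums equal to zero. Let $\widehat B$ be a measurable minimizer of $C_T$ on $\mathcal B$. It requires no initial estimate and no knowledge of which sources are symmetric.

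**Theorem 9** *Almost surely, $\operatorname{dist}(\widehat B,\mathcal S)\to0$. Suppose in addition that $\mathrm E\|x(0)\|^3<\infty$ and that $\mathcal S$ is finite, as it is in every identifiable model. Then*

$$\operatorname{dist}(\widehat B,\mathcal S)=O_p(T^{-1/2}).$$

**Proof** We use the uniform ergodic theorem (Ranga Rao, 1962). It states that sample means converge uniformly, almost surely, for an integrand that is continuous on a compact parameter set and has an integrable envelope. This applies to every $F_l$ and to its derivative.

The $l$th term of $C_T$ is at most $2^{-l}(1+T^{-1}\sum_t\|x(t)\|)$. Hence $C_T$ converges uniformly to a continuous function. Its zero set is $\mathcal S$ by Theorem 8, which proves the first claim.

Let $B^*\in\mathcal S$. Given the levels of $B^*x$, the $F_l(t;B^*)$ are centered, and terms more than $2L_l$ apart are independent. Therefore

$$\mathrm E|\bar F_l(B^*)|^2\le T^{-1}(4L_l+1)K_l^2\,\mathrm E(1+\|x(0)\|)^2.$$

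It follows that $C_T(\widehat B)\le C_T(B^*)=O_p(T^{-1/2})$. For each $l$, both $\bar F_l(\widehat B)$ and $\bar F_l(B^*)$ are thus $O_p(T^{-1/2})$.

By Lemma 10 in Appendix B, the derivatives of the $\mathrm EF_l$ at $B^*$ have trivial common kernel. Some finite subfamily, with sample mean vector $\bar F$, therefore has an injective expected derivative. By uniform convergence of the derivatives, there are $c>0$ and a neighborhood of $B^*$ on which, almost surely for large $T$,

$$\|\bar F(B)-\bar F(B^*)\|\ge c\,\|B-B^*\|.$$

Eventually $\widehat B$ lies in one of these finitely many neighborhoods, and the rate follows. □

No mixing rate was used, so the activity levels may have arbitrarily long memory.

## 6. Examples

**Example 1.** In the data sets 'com_supG' and 'com_subG' of Kawanabe and Müller (2005), five identically distributed symmetric signals share one activity level. Then $\Phi_0$ contains $\mathsf B_5$. Rotating zero, one or two disjoint pairs of sources by $45^\circ$ gives $1+10+15=26$ inequivalent solutions.

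The extra solutions can be quite ordinary models. Two independent Laplace signals, rotated by $45^\circ$, have a density proportional to $\exp(-2\max\{|y_1|,|y_2|\})$. This is a mixture of uniform densities on centered squares. It is therefore the law of two independent uniform signals multiplied by a common level. Comon's theorem is not contradicted, because the competitor has dependent components.

**Example 2.** Every finite type in Proposition 3 occurs, even if the normalized signals are known to be uniform.

Let $W$ be the corresponding reflection group, and choose coordinates along roots. Take linearly independent points $p_1,\dots,p_n$ with distinct norms, very close to a point with trivial stabilizer in $W$. Let $b$ be a sum of identical smooth nonnegative radial bumps, with disjoint supports, centered at all $wp_j$ with $w\in W$. An orthogonal symmetry of $b$ maps each $p_j$ to some $w_jp_j$. Closeness forces $w_1=\dots=w_n$, so the symmetry group of $b$ is exactly $W$.

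Let $s(t)$ be i.i.d. with density $\rho\propto\rho_0+\epsilon b$, where $\rho_0$ is the standard normal density. Its covariance is scalar, since $W$ is irreducible. In the coordinates $y$ of any orthonormal basis of roots, $b$ is even in each variable. Hence

$$q(y):=(-1)^n\partial_1\cdots\partial_n\rho(y)\ \propto\ y_1\cdots y_n\{\rho_0(y)+\epsilon\tilde b(y)\},$$

with $\tilde b$ continuous and compactly supported. For small $\epsilon$, $q$ is positive on the positive orthant in each of the finitely many bases. The identity

$$\rho(y)=\int_{r_1>|y_1|,\dots,r_n>|y_n|}q(r)\,dr$$

exhibits $\rho$ as a mixture of uniform densities on centered boxes. Thus $\Phi_0$ is the root system of $W$, and every solution has a representation with uniform $z_i$.

## 7. Conclusions

Under condition (M), we have found all solutions of the variance-dependent BSS problem. Asymmetric sources are identified whatever the dependence among the levels. Symmetric sources are confounded only through exact reflection symmetries. The property that replaces independence is the balance condition (2), and estimating functions based on two time points suffice to enforce it.

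We do not know whether (M) can be dropped entirely. Among representations whose levels have all moments, Proposition 2 leaves only the case of asymmetric signals whose odd moments all exist and vanish. Theorem 9 concerns a global minimizer and makes no claim about the cost of computing it.

## Appendix A. Proof of Proposition 3

We use the following facts about the group $W$ of a finite root system (Humphreys, 1990, Chapters 1–3).

**(F1)** If $W$ is irreducible and contains $-I$, its type is one of those in item 2 of the proposition.

**(F2)** The subgroup fixing given vectors is generated by the reflections it contains, and every reflection in $W$ comes from a root.

**(F3)** If $W$ is irreducible of rank at least three, a product of two reflections has order at most five.

Join two members of $\Psi$ if they are not orthogonal. Each connected component is supported on the set $J$ of those $\alpha$ for which it contains $e_\alpha$. These sets are the blocks, and we may assume that $\Psi$ is connected. Let $U$ be the span of a finite connected subset. Then $\Psi\cap U$ is closed, connected and invariant under its own reflections.

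*The spherical case.* Suppose that $\Psi\cap U$ is infinite. It then contains pairs of vectors at angles $\theta_k\downarrow0$. The products of their reflections are rotations by $2\theta_k$, so by compactness $\Psi\cap U$ contains a great circle.

Let $E\subset U$ be a subspace of maximal dimension whose unit sphere lies in $\Psi$. If $E\neq U$, connectedness gives $b\in\Psi\cap U$ outside $E\cup E^\perp$. For a dense set of unit vectors $c\in E$, the angle between $b$ and $c$ is an irrational multiple of $\pi$. The whole great circle through $b$ and $c$ then lies in $\Psi$. These circles are dense in the sphere of $E+\mathbb Rb$, contradicting maximality. So $E=U$. The same holds for every larger $U$, and closedness makes the block spherical.

*The finite case.* Suppose from now on that every $\Psi\cap U$ is finite. If $J$ is finite, $\Psi$ is an irreducible root system whose group contains $\prod_\alpha R_{e_\alpha}=-I$. Fact (F1) applies.

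*The infinite case.* Let $J$ be infinite. By (F3), nonzero inner products of roots are bounded away from zero, so roots have finite support. Exhaust $J$ by increasing finite sets $J_k$ with $|J_k|\ge9$, each the union of the supports of a finite connected set of roots.

By (F1), $\Psi_k=\Psi\cap\mathbb R^{J_k}$ has type $\mathsf B$ or $\mathsf D$. It thus consists of the $(\pm u_j\pm u_l)/\sqrt2$, with or without the $\pm u_j$, for an orthonormal basis that is unique up to signs and order. A root orthogonal to $u_j+u_l$ is either parallel to $u_j-u_l$ or orthogonal to both $u_j$ and $u_l$. Therefore every orthonormal basis of roots consists of singles and complete pairs.

If $J_k$ contained only one member of a coordinate pair of $\Psi_{k+1}$, that member would be orthogonal to all roots of $\Psi_k$ not parallel to it. This contradicts connectedness. So $\mathbb R^{J_k}$ is spanned by some of the $u_j$ of $\Psi_{k+1}$, and these bases are nested. Their union is an orthonormal basis of $\ell^2(J)$.

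The function $\phi$ is invariant under simultaneous reversal of $u_j$ and $u_l$. Letting $l\to\infty$ and using continuity gives $u_j\in\Phi$. The block has type $\mathsf B_\infty$.

*Extension to a basis.* This is clear in spherical blocks. In a block of finite type, let $a_1,\dots,a_j$ be orthogonal roots with $j<|J|$. The element $-R_{a_1}\cdots R_{a_j}\in W$ fixes them and is not the identity. By (F2), some root is orthogonal to all of them. Induction completes the proof. □

## Appendix B. Nonsingularity of the Estimating Functions

**Lemma 10** *Suppose that $\mathrm E\|x(0)\|^3<\infty$ and that $\mathcal S$ is finite. If the derivatives of all $\mathrm EF_l$ vanish along a tangent vector of $\mathcal B$ at $B^*\in\mathcal S$, then that vector is zero.*

**Proof** By continuity, the derivatives also vanish for real $\xi$ and real $\lambda>0$. This larger family is invariant under rescaling of the components, up to constant factors. By Theorem 4, $B^*x$ satisfies (M). We may thus take it as the source process $s$, rescaled to unit variances.

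Write the perturbation as $y=(I+\epsilon\chi)s$, and let a dot denote the derivative at $\epsilon=0$. The diagonal of $\chi$ contributes nothing, since rescaled solutions are solutions. A nonzero diagonal $\chi$ is not tangent to $\mathcal B$. It therefore suffices to assume that the diagonal is zero and to prove that $\chi=0$. Suppose that $\chi_{ij}\ne0$.

*Step 1: $\chi$ is antisymmetric and involves only symmetric sources.* Apply (5) with an instrument depending on $y_j(0)$ alone. Using (2) with $p=1$, we obtain

$$\chi_{ij}\,\mathrm E[s_j\psi(s_j)]+\chi_{ji}\,\mathrm E[s_i^2\psi'(s_j)]=0$$

for $\psi(u)=(e^{\mathrm i\eta u}-1)/(\mathrm i\eta)$. Letting $\eta\to0$ gives $\chi_{ji}=-\chi_{ij}$. Hence

$$\mathrm E[s_j\psi(s_j)]=\mathrm E[s_i^2\psi'(s_j)].\tag{9}$$

By Fourier inversion, (9) holds whenever $\psi(0)=0$ and $\psi'\in C_c^\infty$.

Suppose that $s_j$ has finite order $k$. Let $\psi'$ increase to $(k-1)|u|^{k-2}$ on one open half-line and vanish on the other. Monotone convergence gives

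$$\mathrm E[|s_j|^k;\ \pm s_j>0]=(k-1)\,\mathrm E[s_i^2|s_j|^{k-2};\ \pm s_j>0].$$

Both sides are finite. Subtracting the two identities yields

$$\mathrm Es_j^k=(k-1)\,\mathrm E[s_i^2v_j^{k-2}]\;\mathrm Ez_j^{k-2}=0,$$

a contradiction. So source $j$ is symmetric, and likewise source $i$. This applies to every nonzero entry of $\chi$.

*Step 2: a differentiated form of (8).* Fix $\xi$ with $\xi_{i0}=0$ and a rational $p\in(1,2)$. Apply (7) to the derivative of (6). Since $|g'(u)|\le(p+1)u^{p-1}$, the limiting integrand is bounded, uniformly in $\lambda$, by

$$C\,\|s(0)\|^p\,\|\tilde s\|^p\,(1+\|Y\|).$$

This is integrable, because $\tilde s$ is independent of $Y$ and third moments are finite. Letting $\lambda\to0$ shows that the left side of (8) has derivative zero.

By Step 1, $y_i$ is symmetric for every $\epsilon$, so $\mathrm Ey_i^{\langle p\rangle}$ vanishes identically. Also $\mathrm E[y_i^{\langle p\rangle}w_\xi]=0$ at $\epsilon=0$. Consequently

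$$\Lambda(\psi):=\mathrm E[\psi'(s_i)\,\dot y_i\,w_\xi+\psi(s_i)\,\dot w_\xi]$$

vanishes for $\psi(u)=u^{\langle p\rangle}$.

Analyticity extends this to $1<\operatorname{Re}p<2$. Mellin inversion on $\operatorname{Re}p=3/2$ then extends it to all odd $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Multiply $\sin\eta u-\eta u$ by smooth even cutoffs $\theta_N$, compactly supported in $\mathbb R\setminus\{0\}$, that equal one for $1/N\le|u|\le N$ and have $|\theta_N(u)|+|u\theta_N'(u)|$ uniformly bounded. The products and their derivatives converge everywhere, and the derivatives are uniformly bounded. Hence $\Lambda(\sin\eta u-\eta u)=0$. Since (5) gives $\Lambda(u)=0$, we conclude that $\Lambda(\sin\eta u)=0$.

*Step 3: a circle of roots.* The derivative of the characteristic function of $y$, at a finitely supported $\xi$, is

$$\dot\phi(\xi)=\sum_u\sum_{k<l}\chi_{kl}\,(\xi_{ku}\partial_{lu}-\xi_{lu}\partial_{ku})\,\phi(\xi).$$

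Step 2 says that $\dot\phi$ is even in $\xi_{i0}$. The function $\phi$ is even in every symmetric coordinate. The part of $\dot\phi$ that is odd in both $\xi_{i0}$ and $\xi_{j0}$ is therefore the single term

$$\chi_{ij}(\xi_{i0}\partial_{j0}-\xi_{j0}\partial_{i0})\phi,$$

and this term must vanish. So the law of the process is invariant under rotations of $(s_i(0),s_j(0))$. By stationarity and sign symmetry, $\Phi_0$ contains a circle. Theorem 4(b) now contradicts the finiteness of $\mathcal S$. □
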